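\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\rs}{\mathbf{s}}
\newcommand{\ro}{\mathbf{o}}
\newcommand{\rc}{\mathbf{c}}
\newcommand{\rx}{\mathbf{x}}
\newcommand{\ry}{\mathbf{y}}

\title{Observation Abstraction Bounds from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merging observations makes planning with an entropy reward cheaper. Barenboim and Indelman showed that merging them in clusters of size $K$ raises the expected posterior entropy by an amount between $0$ and $\log K$. Their proof, like the classical one through mutual information, needs a different argument for each side of this bound. We obtain both sides from one computation, which uses Jensen's inequality and the fact that a joint density never exceeds its marginal. The two constants are simply counts: an observation lies in one cluster, and a cluster holds $K$ observations. We then show that the corresponding bound for the particle estimator is a special case of the same theorem.
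\end{abstract}

\section{Introduction}
An agent with noisy sensors often has to act in order to learn where it is. Such tasks are modeled as partially observable Markov decision processes (POMDPs) whose reward depends on the belief, that is, on the distribution of the hidden state \cite{Araya10}. A typical reward of this kind involves the entropy of the belief. A tree search planner must then evaluate an entropy after every observation it considers, and with a particle estimator \cite{Boers10} each evaluation is quadratic in the number of particles.

Barenboim and Indelman \cite{BI22} reduce this cost by grouping observations into clusters of size $K$ and evaluating one entropy per cluster. Their main theorem places the resulting error in $[0,\log K]$, and the guarantees of their planner rest on this interval. Yotam and Indelman \cite{YI23} instead split a multivariate observation into groups of coordinates, and derive bounds from the chain rule and the monotonicity of entropy under conditioning.

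Closer to our subject is the literature on the entropy of mixtures. The entropy of a mixture exceeds the mean entropy of its components by at least zero and by at most the entropy of the weights. Kolchinsky and Tracey \cite{KT17} recall this classical fact, Melbourne et al.\ \cite{MTBMS18} sharpen it, and Lee \cite{Lee26} gives a recent derivation. Applied within each cluster, it yields the theorem of \cite{BI22}. This is the shortest earlier route that we know, and we compare against it in Section~\ref{sec:compare}.

Our tools are also classical. Applying Jensen's inequality to a ratio of densities is the textbook proof that relative entropy is nonnegative \cite{CT06}. The same step bounds mutual information by $\log(1+\chi^2)$, see \cite{Reeves17}, and by maximal leakage \cite{IWK18}. The estimate $1+\chi^2\le k$ for a $k$-valued variable underlies Cram\'er's contingency coefficient \cite{Cramer46}. Our computation is a version of this $\chi^2$ argument in which two posteriors are compared, rather than a posterior and a prior. Its conclusion is a known consequence of the triangle inequality for conditional entropy, so we claim no new inequality.

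This note makes two contributions. First, we prove both sides of the main theorem of \cite{BI22} by one computation, which assumes no property of entropy beyond its definition. Second, we show that their particle estimator is an exact expected entropy for a suitable reference measure, so their second theorem needs no further estimate.

\section{Preliminaries}
\subsection{Beliefs and Entropy}
A belief is a probability density with respect to a $\sigma$-finite measure $\mu$ on the state space. Its entropy is
\[
\Ent(b)=-\int b\log b\,d\mu ,\qquad 0\log 0=0 .
\]
Counting measure gives Shannon entropy and Lebesgue measure gives differential entropy. Since we subtract entropies, we take them to be finite, as is implicit in \cite{BI22}.

Fix a history and an action, and let $b^-$ be the belief just before the next observation. For an observation model $Z$ with finitely many observations, the probability of $o$ and the posterior it produces are
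\begin{equation}\label{eq:bayes}
\Prob(o)=\int Z(o\mid s)\,b^-(s)\,d\mu(s),\qquad
b_o(s)=\frac{Z(o\mid s)\,b^-(s)}{\Prob(o)} .
\end{equation}
For a function $F$ of the belief we write $\E_o[F(b)]=\sum_o\Prob(o)F(b_o)$. Values of probability zero are omitted from all expectations.

Bold letters denote random variables, and $\rs$ is the state. A \emph{signal} is any finitely valued random variable $\rx$ defined jointly with $\rs$. We write $b_x$ for the density of $\rs$ given $\rx=x$. By the definition of entropy,
\begin{equation}\label{eq:logloss}
\E[\Ent(b_{\rx})]=\E[-\log b_{\rx}(\rs)] .
\end{equation}

\subsection{Reward and Value}
The reward for moving from belief $b$ to belief $b'$ under action $a$ is
\[
R(b,a,b')=\omega_1\E_{s\sim b'}[r(s,a)]+\omega_2\Ent(b'),
\]
with $r$ integrable. We state reward bounds for $\omega_2\ge0$; for $\omega_2<0$ their endpoints are exchanged. The value of a policy $\pi$ vanishes at the horizon $\mathcal T$, and for $0\le t<\mathcal T$ it satisfies
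\begin{equation}\label{eq:value}
V^\pi(b_t)=\E_o\bigl[R(b_t,\pi_t(b_t),b_{t+1})\bigr]+\E_o\bigl[V^\pi(b_{t+1})\bigr].
\end{equation}

\section{Bounds on the Abstraction Error}
We recall the abstraction of \cite{BI22}, allowing clusters of unequal size. We treat exact beliefs first and particle beliefs afterwards.

\begin{definition}[Abstract observation model \cite{BI22}]
Partition the observations into clusters of size at most $K$. For $o$ in cluster $c$, set
\begin{equation}\label{eq:abs}
\bar Z(o\mid s)=\frac1{|c|}\sum_{o'\in c}Z(o'\mid s).
\end{equation}
\end{definition}
\noindent Using $\bar Z$ in place of $Z$ in \eqref{eq:bayes} defines $\bar\Prob(o)$, $\bar b_o$ and $\bar\E_o$.

\subsection{Discrete Observation Space}
The idea is to compare two signals without assuming that either one refines the other. Call values $x$ and $y$ \emph{compatible}, written $x\sim y$, if $\Prob(\rx=x,\ry=y)>0$.

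\begin{lemma}\label{lem:main}
Let $\rx$ and $\ry$ be signals. If each value of $\rx$ is compatible with at most $k$ values of $\ry$, then
\[
\E[\Ent(b_{\rx})]-\E[\Ent(b_{\ry})]\le\log k .
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:lemma}.
\end{proof}

\noindent The reason is that the ratio $b_{\ry}(\rs)/b_{\rx}(\rs)$ has mean at most $k$. The observation and its cluster are two signals, and we may take them in either order. One order has $k=1$ and the other has $k=K$, which gives the main theorem.

\begin{theorem}[{\cite[Theorem 1]{BI22}}]\label{thm:main}
The abstract and the original expected entropies satisfy
\[
0\le\bar\E_o[\Ent(\bar b)]-\E_o[\Ent(b)]\le\log K .
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

\noindent Neither constant can be improved. The difference is $0$ when the sensor ignores the state. It is $\log K$ when a perfect sensor reports one of $K$ equally likely states and all its readings are merged.

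As in \cite{BI22}, the abstract value $\bar V^\pi$ is defined by \eqref{eq:value} with the first term replaced by $\bar\E_o[R(b_t,\pi_t(b_t),\bar b_{t+1})]$. The second term becomes $\E_o[\bar V^\pi(b_{t+1})]$, so beliefs are still propagated with the original model.

\begin{corollary}\label{cor:value}
The expected reward and the value of every policy satisfy
\begin{gather}
0\le\bar\E_o[R(b,a,\bar b')]-\E_o[R(b,a,b')]\le\omega_2\log K,\label{eq:reward}\\
0\le\bar V^\pi(b_t)-V^\pi(b_t)\le(\mathcal T-t)\,\omega_2\log K.\label{eq:valuebound}
\end{gather}
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app:value}.
\end{proof}

\subsection{Continuous Observation Space}
With continuous observations, the planner works with samples $o^1,\dots,o^M$ and with $N$ particles. Particle $i$ has weight $q^i$ and has been propagated from $s^i_{t-1}$ to $s^i_t$ by the transition density $T$. Put
\[
Z_{mi}=Z(o^m\mid s^i_t),\qquad
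\tau_i=\sum_jT(s^i_t\mid s^j_{t-1},a)\,q^j,\qquad
w_m=\sum_iZ_{mi}q^i,\qquad
\eta=\frac1{\sum_mw_m}.
\]
The estimator of \cite{BI22}, which builds on \cite{Boers10}, is
\begin{equation}\label{eq:est}
\hat\E_o[R]=\eta\sum_{m,i}Z_{mi}\,q^i
\left(\omega_1\,r(s^i_t,a)-\omega_2\log\frac{Z_{mi}\,\tau_i}{w_m}\right).
\end{equation}
Here the weights are normalized as in their equation (14), terms with $Z_{mi}q^i=0$ are omitted, and the expression is assumed to be defined and finite. The abstract estimator $\hat{\bar\E}_o[R]$ is obtained by clustering the samples and replacing $Z$ with $\bar Z$ throughout.

If particle $i$ is given reference mass $q^i/\tau_i$, the argument of the logarithm in \eqref{eq:est} becomes an exact posterior density. The discrete result therefore applies as it stands.

\begin{theorem}[{\cite[Theorem 2]{BI22}}]\label{thm:particle}
For any such particles and observation samples,
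\[
0\le\hat{\bar\E}_o[R]-\hat\E_o[R]\le\omega_2\log K .
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:particle}.
\end{proof}

\section{Comparison of Proofs}\label{sec:compare}
Write $\Delta$ for the difference bounded in Theorem~\ref{thm:main}. Each proof begins by unpacking \eqref{eq:abs}, so we compare what comes afterwards.

\subsection{Baseline Proofs}
In \cite{BI22}, $\Delta$ is rewritten as an expected relative entropy, whose nonnegativity gives the lower bound. For the upper bound, Bayes' rule splits the logarithm into a ratio of likelihoods and a ratio of observation probabilities. The first is bounded pointwise and the second by Jensen's inequality. Both bounds are then derived again for the estimator.

The mixture argument \cite{KT17,MTBMS18,Lee26}, applied to the observation $\ro$ within its cluster $\rc$, reads
\[
0\le\Delta=I(\rs;\ro\mid\rc)=H(\ro\mid\rc)-H(\ro\mid\rs,\rc)\le H(\ro\mid\rc)\le\log K,
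\]
where $I$ and $H$ denote conditional mutual information and conditional entropy. This line quotes four results: nonnegativity of mutual information, the chain rule for a discrete and a possibly continuous variable, nonnegativity of discrete entropy, and maximality of the uniform distribution. When written out, each baseline thus consists of a decomposition of $\Delta$, a pointwise estimate and two different convexity estimates.

\subsection{The Present Proof}
Our proof consists of one pointwise estimate and one convexity estimate, both in Lemma~\ref{lem:main}. The difference $\Delta$ is never decomposed, and no entropy of the observation is introduced. The lower bound has no argument of its own, since it is the same lemma with the two signals exchanged. The baselines are already elementary, so the gain is one of economy. The only result we quote is Jensen's inequality, in the form $\E[\log L]\le\log\E[L]$ for a positive integrable $L$.

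\section{Conclusions}
The two bounds on the error of observation abstraction are one statement: replacing a signal by another raises the expected entropy by at most the logarithm of the number of old values that a new value leaves possible. This statement has a direct proof, which covers discrete and continuous states and clusters of unequal size. A change of reference measure extends it to the particle estimator used in planning.

\appendix
\section{Proofs}
Sections~\ref{app:lemma} and~\ref{app:main} are the complete proof of the main theorem.

\subsection{Lemma 1}\label{app:lemma}
\begin{proof}
Let $L=b_{\ry}(\rs)/b_{\rx}(\rs)$, which is almost surely positive and finite. The joint density of $(\rx,\ry,\rs)$ is at most its sum over $y$, that is, $p(x,y,s)\le\Prob(x)\,b_x(s)$. Hence
\[
\E[L]=\sum_{x\sim y}\int_{\{b_x>0\}}\frac{p(x,y,s)}{b_x(s)}\,b_y(s)\,d\mu(s)
\le\sum_{x\sim y}\Prob(x)\le k,
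\]
because each $b_y$ integrates to one and each $x$ occurs in at most $k$ pairs. By \eqref{eq:logloss} and Jensen's inequality,
\[
\E[\Ent(b_{\rx})]-\E[\Ent(b_{\ry})]=\E[\log L]\le\log\E[L]\le\log k.\qedhere
\]
\end{proof}

\subsection{Theorem 1}\label{app:main}
\begin{proof}
Draw $\rs$ from $b^-$ and $\ro$ from $Z(\cdot\mid\rs)$, and let $\rc$ be the cluster of $\ro$. For $o\in c$, equation \eqref{eq:abs} says that $\bar Z(o\mid s)=\Prob(c\mid s)/|c|$. Thus $\bar\Prob(o)=\Prob(c)/|c|$ and $\bar b_o=b_c$, so for any function $F$ of the belief,
\begin{equation}\label{eq:cluster}
\bar\E_o[F(\bar b)]=\E[F(b_{\rc})].
\end{equation}
An observation is compatible with at most one cluster, and a cluster with at most $K$ observations. Lemma~\ref{lem:main} therefore gives
\[
\E[\Ent(b_{\ro})]-\E[\Ent(b_{\rc})]\le\log1=0,
\qquad
\E[\Ent(b_{\rc})]-\E[\Ent(b_{\ro})]\le\log K.\qedhere
\]
\end{proof}

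\subsection{Corollary 1.1}\label{app:value}
\begin{proof}
Every signal satisfies $\sum_x\Prob(x)\,b_x=b^-$. By \eqref{eq:cluster}, the state-dependent part of the expected reward therefore equals $\omega_1\E_{s\sim b^-}[r(s,a)]$ under both models. It cancels in the difference, and Theorem~\ref{thm:main} gives \eqref{eq:reward}.

Subtracting the two value recursions shows that $\bar V^\pi(b_t)-V^\pi(b_t)$ is the difference in \eqref{eq:reward} plus $\E_o[\bar V^\pi(b_{t+1})-V^\pi(b_{t+1})]$. Both values vanish at time $\mathcal T$, so backward induction gives \eqref{eq:valuebound}.
\end{proof}

\subsection{Theorem 2}\label{app:particle}
\begin{proof}
Let $z_i=\sum_mZ_{mi}$. Averaging within clusters leaves $z_i$, $\tau_i$ and $\eta=1/\sum_iz_iq^i$ unchanged. Take as state space the indices $i$ with $z_iq^i>0$. No other index contributes a term to either estimator, and on these indices $0<\tau_i<\infty$ because \eqref{eq:est} is finite. Define
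\[
\mu(\{i\})=\frac{q^i}{\tau_i},\qquad
b^-(i)=\eta\,z_i\tau_i,\qquad
Z^*(m\mid i)=\frac{Z_{mi}}{z_i}.
\]
Then $\int b^-d\mu=1$ and $\sum_mZ^*(m\mid i)=1$. For this model, \eqref{eq:bayes} gives
\[
\Prob(m)=\eta\,w_m,\qquad
b_m(i)=\frac{Z_{mi}\,\tau_i}{w_m},\qquad
\Prob(m)\,b_m(i)\,\mu(\{i\})=\eta\,Z_{mi}\,q^i .
\]
Its exact expected reward, with state reward $r(s^i_t,a)$, is thus \eqref{eq:est}. The abstraction of $Z^*$ is $\bar Z_{mi}/z_i$, so by the same formulas its abstract expected reward is $\hat{\bar\E}_o[R]$. The claim is now \eqref{eq:reward}.
\end{proof}

\end{document}
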